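\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\dist}{\operatorname{dist}}

\title{Finite-Dimensional Attractors and Universal Dynamics\\ in the Kinetic Limit of Adaptive Stochastic Networks}
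\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which long-time dynamics can occur in the kinetic limit of a dense adaptive network of finite-state jump processes. The rates are independent of spatial position and satisfy a Doeblin-type condition. Although the limit has infinite memory, we prove that it always has a global attractor of finite box dimension. Hence finitely many network statistics determine every motif density once the size and the time are both large. We then prove a converse. Fix any edge rule whose equilibrium depends on the state of the receiving node; two node states and two edge states are enough. Every smooth family of orientation-preserving embeddings of a ball into its interior is approximated, in any $C^r$ norm, by return maps of the kinetic limit on an attracting manifold, for suitable positive polynomial node rates. Thus one fixed Hebbian rule supports strange attractors of arbitrarily high dimension. For undirected networks with two-state nodes this gives a dichotomy: either the activity converges for all node rates, or the edge rule is universal in the above sense. Each attractor traps the finite network for a time exponential in its size.
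\end{abstract}

In an adaptive network the nodes change state under the influence of the edges, and the edges change state under the influence of the nodes. Such models describe synaptic plasticity, the avoidance of infected contacts and the formation of opinions \cite{GB}. MacLaurin \cite{Mac} obtained the large size limit of a general dense model with finitely many node and edge states. It is a McKean--Vlasov equation with delay, because an edge remembers the histories of both of its endpoints. If edges respond only to their presynaptic endpoint, the delay disappears and one obtains an autonomous equation; Avitabile and MacLaurin \cite{AM} do the same for diffusions. Both papers identify the delay as the obstacle to studying phase transitions and bifurcations in general.

This leaves two questions. Is the long-time behaviour of the delayed limit finite-dimensional? If so, which finite-dimensional behaviour can occur? We answer both under a Doeblin-type condition on the rates. The global attractor always has finite dimension (Theorem \ref{thm:attractor}). On the other hand, once the equilibrium of an edge depends on its postsynaptic endpoint, the node rates can be chosen so that any prescribed dissipative, orientation-preserving smooth dynamics occurs, up to an arbitrarily small perturbation (Theorem \ref{thm:universal}). For two node states and two edge states the presynaptic equation of \cite{Mac} is, in the spatially homogeneous case, an ODE of dimension three. An arbitrarily small postsynaptic dependence removes every such bound on the dimension.

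Mean-field limits over bounded time intervals are now known for many co-evolving systems, including \cite{BW,Zhou,FZ,CP}. Long-time results have been obtained for particular voter and epidemic models \cite{BBHM1,BBHM2}. Collective chaos has been reported for adaptive oscillator networks \cite{Aug} and for globally coupled maps \cite{Wor}. We are not aware of an earlier general finite-dimensionality theorem, or of a universality theorem, for the kinetic limit of an adaptive network.

Several of our tools come from other fields. The dimension estimate follows the squeezing method of Ladyzhenskaya \cite{Lad}. Realizing prescribed dynamics on a centre manifold is an idea of Fiedler and Pol\'a\v{c}ik \cite{FP}, developed in \cite{Pol,Vak}. Our notion of universality, through rescaled return maps, is modelled on Turaev's \cite{Tur}. Section \ref{sec:lienard} uses a product-formula argument familiar from ensemble control \cite{AS}. The difficulty specific to the present model is that both the state spaces and the edge rule are fixed, so that the node rates are functions of a fixed number of variables. We show that the memory of the edges can nevertheless be tuned to give arbitrary linear response kernels, and that feedback through a single scalar then suffices.

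\subsection*{Notation}

The sets $\Gamma$ and $\Gamma_E$ of node and edge states are finite, with $|\Gamma|\ge2$. We write $I_n=\{1,\dots,n\}$, and $\cY$ for the set of probability vectors on $\Gamma_E\times\Gamma$. Laws on $\Gamma_E$ are row vectors, and $|\cdot|$ is the $\ell^1$ norm. We write $\mu(F)=\int F\,d\mu$. The constants $C,c>0$ may change from line to line.

An \emph{attractor} of a map or semiflow is a nonempty compact invariant set that attracts one of its neighbourhoods uniformly. It is \emph{global} if it attracts the whole space uniformly. The \emph{suspension} of a homeomorphism $g$ of $\Omega$ under a continuous roof function $T>0$ is the unit-speed vertical flow on $\{(x,t):0\le t\le T(x)\}$, with $(x,T(x))$ identified with $(g(x),0)$.

\section{Model Outline}

The model is that of \cite{Mac}. There are node variables $\sigma^j_t\in\Gamma$ and edge variables $J^{jk}_t\in\Gamma_E$, for $j,k\in I_n$. The edge $J^{jk}$ jumps from $b$ to $a$ at rate $l_{b\mapsto a}(\sigma^j_t,\sigma^k_t)$, and $L(\alpha,\zeta)$ denotes the generator matrix with off-diagonal entries $l_{b\mapsto a}(\alpha,\zeta)$. The network is either \emph{directed}, each ordered pair having its own clocks, or \emph{undirected}, in which case $J^{jk}=J^{kj}$ and $L(\alpha,\zeta)=L(\zeta,\alpha)$. Node $j$ jumps from $\alpha$ to $\beta$ at rate $f_{\alpha\mapsto\beta}(\hat\mu^{n,j}_t)$, where
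\[
\hat\mu^{n,j}_t(a,\zeta)=n^{-1}\sum_{k\in I_n}\one\{J^{jk}_t=a,\ \sigma^k_t=\zeta\}.
\]
In \cite{Mac} the nodes also have positions. These enter only through the initial condition, and we omit them.

\begin{hypothesis}\label{hyp:edge}
There is $\kappa>0$ such that for each $(\alpha,\zeta)$ some $a\in\Gamma_E$ satisfies $l_{b\mapsto a}(\alpha,\zeta)\ge\kappa$ for all $b\ne a$.
\end{hypothesis}

\begin{hypothesis}\label{hyp:node}
The functions $f_{\alpha\mapsto\beta}:\cY\to[0,\infty)$ are Lipschitz. There is $\beta_*\in\Gamma$ such that $f_{\alpha\mapsto\beta_*}>0$ on $\cY$ for all $\alpha\ne\beta_*$.
\end{hypothesis}

Strictly positive rates satisfy both positivity conditions. The SIS epidemic satisfies Hypothesis \ref{hyp:node}, with $\beta_*$ the susceptible state.

A \emph{history} $z$ consists of a present state $z(0)\in\Gamma$ and a measurable map $(0,\infty)\to\Gamma$, defined up to null sets; $z(s)$ is the state $s$ time units ago. Put
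\[
D(z,z')=\kappa\int_0^\infty e^{-\kappa s}\one\{z(s)\ne z'(s)\}\,ds,\qquad
\rho(z,z')=\max\big\{D(z,z')^{1/2},\one\{z(0)\ne z'(0)\}\big\}.
\]
The space $(\cH,\rho)$ of histories is complete and separable, with diameter one. Let $[F]$ be the Lipschitz constant of $F:\cH\to\R$. For a signed measure $\nu$ of mass zero put $\|\nu\|=\sup\{\nu(F):[F]\le1\}$. The space $\cP$ of probability measures on $\cH$ is complete for the Wasserstein distance $\|\mu-\mu'\|$.

Let $\Psi(z,y)$ be the present law of an edge that has been driven since time $-\infty$ by endpoints with histories $z$ and $y$. It is well defined by Lemma \ref{lem:psi} below. Put
\[
\psi(z,\mu)(a,\zeta)=\int\Psi(z,y)(a)\,\one\{y(0)=\zeta\}\,\mu(dy).
\]
The \emph{kinetic equation} asks for a $\Gamma$-valued process, with history $Z_t$ at time $t$, such that
\begin{equation}\label{eq:kinetic}
\text{the process jumps from $\alpha$ to $\beta$ at rate } f_{\alpha\mapsto\beta}\big(\psi(Z_t,\mu_t)\big),\qquad \mu_t=\operatorname{Law}(Z_t).
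\end{equation}
This is the limit equation of \cite[Theorem 2.2]{Mac}, with the initial edge law replaced by an infinite past. We write $\mu_t=S_t\mu_0$.

In the finite network, let $Z^j_t$ be the history of node $j$ and put $\hat\mu^n_t=n^{-1}\sum_j\delta_{Z^j_t}$. The histories before time $0$ are taken to be constant, with one exception. We say that the network is \emph{sampled from} $\mu\in\cP$ if the $Z^j_0$ are independent with law $\mu$ and, given these, the edges are independent with laws $\Psi(Z^j_0,Z^k_0)$.

\subsection{Main Results}

\begin{theorem}\label{thm:attractor}
Assume Hypotheses \ref{hyp:edge} and \ref{hyp:node}.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:kinetic} defines a continuous semiflow $S_t$ on $\cP$. It has a global attractor $\cA$, whose upper box dimension is finite.
\item[(ii)] For each $\eta>0$ there are $c,R>0$ such that, for all large $n$, all initial configurations and all $t\ge R$,
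\[
\PP\big(\dist(\hat\mu^n_t,\cA)>\eta\big)\le e^{-cn}.
\]
\item[(iii)] Let $\cK$ be any attractor of $S_t$, let $\mu\in\cK$ and let $\eta>0$. There is $c>0$ such that, for all large $n$, the network sampled from $\mu$ satisfies
\[
\PP\big(\dist(\hat\mu^n_t,\cK)\le\eta\text{ for all }t\le e^{cn}\big)\ge1-e^{-cn}.
\]
\end{enumerate}
\end{theorem}

A \emph{motif} $H$ is a finite simple graph with nodes coloured by $\Gamma$ and edges coloured by $\Gamma_E$. Its edges are oriented if the network is directed. Its density $\mathsf t^n_H(t)$ is the fraction of maps from the nodes of $H$ to $I_n$ that preserve all colours at time $t$. The limiting density is
\[
\mathsf t_H(\mu)=\int\prod_i\one\{z^i(0)=\alpha_i\}\prod_{ij}\Psi(z^i,z^j)(a_{ij})\prod_i\mu(dz^i),
\]
where $\alpha_i$ and $a_{ij}$ are the colours of $H$.

\begin{corollary}[Asymptotic moment closure]\label{cor:closure}
Assume Hypotheses \ref{hyp:edge} and \ref{hyp:node}. There are an integer $N$, vectors $c_H\in\R^N$ with $\sum_H|c_H|<\infty$, and continuous functions $F_H:\R^N\to\R$, such that for every motif $H$
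\[
\mathsf t^n_H(t)-F_H\Big(\sum_{H'}c_{H'}\mathsf t^n_{H'}(t)\Big)\longrightarrow0
\]
in probability as $\min(n,t)\to\infty$, uniformly in the initial configuration. Along every solution in $\cA$, the vector $U=\sum_Hc_H\mathsf t_H(\mu_t)$ satisfies one autonomous equation $\dot U=F(U)$, with $F$ continuous.
\end{corollary}

Our main result is a converse to Theorem \ref{thm:attractor}. It needs the edges to respond to their postsynaptic endpoint. Under Hypothesis \ref{hyp:edge}, every convex combination of the matrices $L(\alpha,\zeta)$ has a unique stationary law.

\begin{hypothesis}\label{hyp:post}
For some probability vector $\pi$ on $\Gamma$, the generators $\bar L_\alpha=\sum_\zeta\pi_\zeta L(\alpha,\zeta)$, $\alpha\in\Gamma$, do not all have the same stationary law.
\end{hypothesis}

This holds whenever the stationary law of $L(\alpha,\zeta)$ depends on $\alpha$ for some $\zeta$. An example satisfying Hypotheses \ref{hyp:edge} and \ref{hyp:post} is the Hebbian rule
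\begin{equation}\label{eq:hebb}
\Gamma=\Gamma_E=\{0,1\},\qquad l_{0\mapsto1}(\alpha,\zeta)=\alpha\zeta,\qquad l_{1\mapsto0}(\alpha,\zeta)=1-\alpha\zeta.
\end{equation}

\begin{theorem}[Universality]\label{thm:universal}
Fix $\Gamma$, $\Gamma_E$ and an edge rule satisfying Hypotheses \ref{hyp:edge} and \ref{hyp:post}. Let $d,r\ge1$ and $\eta>0$, and let $B\subset\R^d$ be compact and convex with nonempty interior. Let $(g_p)$ be a smooth family of orientation-preserving embeddings of $B$ into its interior, with $p$ in the closed unit ball of $\R^k$, $k\ge0$. Then there exist
\begin{itemize}
\item node rates $f_p(G)$, polynomial in $(p,G)$ and strictly positive for $G\in\cY$, and
\item embeddings $\tilde g_p$ of $B$ into its interior, with $\|\tilde g-g\|_{C^r}<\eta$ jointly in both variables,
\end{itemize}
with the following property. For every $p$ and every attractor $\Omega$ of $\tilde g_p$, the kinetic semiflow with rates $f_p$ has an attractor on which it is topologically conjugate to a suspension of $\tilde g_p|_\Omega$.
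\end{theorem}

More precisely, we extend \eqref{eq:kinetic} to an affine Banach space containing $\cP$. There $\tilde g_p$ is a first return map on an attracting, locally invariant $C^r$ manifold of dimension $d+1$, which depends $C^r$-smoothly on $p$. Thus every bifurcation of such maps that survives $C^r$-small perturbations of the family occurs in the kinetic limit.

\begin{corollary}\label{cor:dichotomy}
Consider an undirected network with two node states that satisfies Hypothesis \ref{hyp:edge}. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] All the $L(\alpha,\zeta)$ have the same stationary law. For all node rates satisfying Hypothesis \ref{hyp:node}, the law of $Z_t(0)$ solves a scalar ODE and converges as $t\to\infty$.
\item[(b)] The conclusion of Theorem \ref{thm:universal} holds. In particular, some positive polynomial node rates give chaotic attractors of arbitrarily large dimension, and others give infinitely many coexisting attracting periodic solutions.
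\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that Hypothesis \ref{hyp:post} fails. Taking $\pi=\delta_\zeta$ shows that the stationary law of $L(\alpha,\zeta)$ does not depend on $\alpha$. By symmetry it is a constant $w$. Then $\Psi\equiv w$ and $\psi(z,\mu_t)=w\otimes\operatorname{Law}(Z_t(0))$, which gives (a).

Otherwise Theorem \ref{thm:universal} applies. Let $g$ be the product of $m$ copies of a map of the disc with a Plykin attractor. The product attractor is hyperbolic, so it persists under $C^1$ perturbations \cite[\S\S17.2, 18.2]{KH}. Its suspension has positive entropy and topological dimension $m+1$. For the last claim, let $g_p$ be a one-parameter family of planar maps that generically unfolds a quadratic homoclinic tangency of a dissipative saddle. This property is open for large $r$, and it implies that $\tilde g_p$ has infinitely many sinks for some $p$, by the theorem of Newhouse and Robinson \cite{Rob,PT}.
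\end{proof}

\begin{remark}
The rates in Theorem \ref{thm:universal} may be taken to depend only on the edge marginal of $G$ and on the fraction of nodes in one state. For \eqref{eq:hebb} these are the degree of the node and the mean activity. The rates are specially constructed, and the attractors have small diameter (independent of $n$). We make no claim about particular rates used in applications. We also do not classify the directed edge rules that violate Hypothesis \ref{hyp:post} without being purely presynaptic. Finally, Corollary \ref{cor:closure} is an existence statement: we give no formula for $F$, and do not claim uniqueness for $\dot U=F(U)$.
\end{remark}

\section{The Kinetic Limit}

Hypotheses \ref{hyp:edge} and \ref{hyp:node} are in force in this section. Let $\bar f$ bound the total jump rate of a node. Let $z^\beta$ be $z$ with its present state replaced by $\beta$. Let $\vartheta_tz$ be the history obtained from $z$ after a time $t$ without jumps. Both operations are $1$-Lipschitz.

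\begin{lemma}\label{lem:psi}
The function $\Psi$ is well defined, and
\begin{equation}\label{eq:Psi}
|\Psi(z,y)-\Psi(z',y')|\le C\big(D(z,z')+D(y,y')\big).
\end{equation}
If $\nu$ has mass zero, then
\begin{equation}\label{eq:psi}
|\psi(z,\nu)|\le C\|\nu\|,\qquad|\psi(z,\nu)-\psi(z',\nu)|\le C\rho(z,z')\|\nu\|.
\end{equation}
\end{lemma}

\begin{proof}
Each $L(\alpha,\zeta)$, and each convex combination of them, is the sum of a generator and a resampling at rate $\kappa$. So the propagator of any time-dependent choice of these matrices contracts zero-sum vectors by $e^{-\kappa t}$ in time $t$. This defines $\Psi$, and variation of constants gives \eqref{eq:Psi}.

Let $k(z,y)=\Psi(z,y)\otimes\delta_{y(0)}$. By \eqref{eq:Psi}, $k$ is Lipschitz for $\rho^2$ in each variable. Hence
\[
|k(z,y)-k(z',y)-k(z,y')+k(z',y')|\le C\min\{\rho(z,z')^2,\rho(y,y')^2\}\le C\rho(z,z')\rho(y,y').
\]
Both parts of \eqref{eq:psi} follow.
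\end{proof}

Fix a continuous curve $(\mu_t)$ in $\cP$. The rates $f(\psi(\cdot,\mu_t))$ define a Markov process on $\cH$. Write $P_{s,t}$ for its transition operators, and
\[
\mathcal G_tF(z)=\sum_{\beta\ne z(0)}f_{z(0)\mapsto\beta}(\psi(z,\mu_t))\big(F(z^\beta)-F(z)\big).
\]

\begin{lemma}\label{lem:frozen}
There are $C,\gamma_0>0$, independent of the curve, such that $[P_{s,t}F]\le Ce^{-\gamma_0(t-s)}[F]$. The same holds for Lipschitz constants with respect to $\rho^2$.
\end{lemma}

\begin{proof}
Couple two copies of the process. While their present states agree, let them jump together at the largest possible rate. Then $\dot D=-\kappa D$, and by \eqref{eq:Psi} they separate at rate at most $C_0D$. While their present states differ, let them meet in $\beta_*$ at a rate $c>0$, all other jumps being independent.

For $\theta\in\{1/2,1\}$ and $A=1+4C_0/\kappa$, put $V=1-e^{-AD^\theta}$ if the present states agree, and $V=1$ otherwise. Then $V$ is comparable with $\rho^{2\theta}$. In the first case the drift of $V$ is at most
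\[
e^{-AD^\theta}\big(C_0D-\kappa\theta AD^\theta\big)\le-\tfrac{\kappa}{4}e^{-A}V.
\]
In the second case it is at most $-ce^{-A}$. So $\E V$ decays exponentially.
\end{proof}

Suppose that $m_t$ and $m'_t$ are the laws of two such processes, with jump operators $\mathcal G_t$ and $\mathcal G'_t$, and that $P_{s,t}$ belongs to the first. The backward equation along the flow $\vartheta$ gives Duhamel's formula
\begin{equation}\label{eq:duhamel}
(m_t-m'_t)(F)=(m_s-m'_s)(P_{s,t}F)+\int_s^tm'_\tau\big((\mathcal G_\tau-\mathcal G'_\tau)P_{\tau,t}F\big)\,d\tau.
\end{equation}
By \eqref{eq:psi} and Lemma \ref{lem:frozen}, if $[F]\le1$ then the integrand is at most $C$ times the distance between the two driving curves at time $\tau$. Picard iteration therefore gives a unique solution of \eqref{eq:kinetic}. The same argument works if $f$ also depends continuously on time, with uniform bounds. For two solutions, with difference $\nu_t=\mu_t-\mu'_t$, we obtain
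\begin{equation}\label{eq:difference}
\|\nu_t\|\le Ce^{-\gamma_0t}\|\nu_0\|+C\int_0^t\mu'_\tau\big(|\psi(\cdot,\nu_\tau)|\big)\,d\tau,\qquad\sup_{t\le T}\|\nu_t\|\le C_T\|\nu_0\|.
\end{equation}
Translation is continuous in $L^1$, so $t\mapsto S_t\mu$ is continuous. Thus $S_t$ is a continuous semiflow.

\begin{lemma}\label{lem:net}
Let $\eta,M>0$ and $e^{-\kappa R/2}\le\eta/3$. There is a finite set $\mathcal Z\subset\cH$ of histories with finitely many jumps such that $\mu(\rho(\cdot,\mathcal Z))\le\eta$ whenever the mean number of jumps of $z|_{[0,R]}$ under $\mu$ is at most $M$.
\end{lemma}

\begin{proof}
Histories with more than $3M/\eta$ jumps in $[0,R]$ have probability at most $\eta/3$. For the others, round the jump times to a fine grid and make the history constant beyond $R$. This moves each of them by at most $2\eta/3$.
\end{proof}

\subsection{The Global Attractor}

\begin{proof}[Proof of Theorem \ref{thm:attractor}(i)]
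Lemma \ref{lem:net} applies to $S_t\mu$, with $M=\bar fR$, for all $\mu$ and all $t\ge R$. So for large $t$ the set $S_t\cP$ lies within $\eta$ of the compact set of probability measures on $\mathcal Z$. Since $\cP$ is complete, the decreasing intersection $\cA=\bigcap_t\overline{S_t\cP}$ is nonempty and compact, and attracts $\cP$ uniformly. It is invariant by continuity. In particular Lemma \ref{lem:net} applies to every element of $\cA$.

We claim that there are $T>0$ and a Lipschitz map $\Theta$ from $\cA$ to a finite-dimensional space such that
\begin{equation}\label{eq:squeeze}
\|S_T\mu-S_T\mu'\|\le\tfrac14\|\mu-\mu'\|+|\Theta(\mu)-\Theta(\mu')|\qquad(\mu,\mu'\in\cA).
\end{equation}
Choose $T$ so that $Ce^{-\gamma_0T}\le1/8$ in \eqref{eq:difference}. By \eqref{eq:psi} and Lemma \ref{lem:net},
\[
\mu'_\tau\big(|\psi(\cdot,\nu_\tau)|\big)\le\max_{z\in\mathcal Z}|\psi(z,\nu_\tau)|+C_T\eta\|\nu_0\|\qquad(\tau\le T).
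\]

We next discretize time. Let $z\in\mathcal Z$, and let $F$ be a coordinate of $k(z,\cdot)$. We have $\Psi(\vartheta_hz,\vartheta_hy)=\Psi(z,y)+O(h)$. Also $D(z,\vartheta_hz)\le C_{\mathcal Z}h$, because $z$ has finitely many jumps. Hence $\tilde F=P_{\tau,\tau+h}F-F$ is bounded by $C_{\mathcal Z}h$. By Lemma \ref{lem:frozen} it is Lipschitz for $\rho^2$, uniformly in $h$. Therefore $[\tilde F]\le C_{\mathcal Z}\sqrt h$, and \eqref{eq:duhamel} gives
\[
|\psi(z,\nu_{\tau+h})-\psi(z,\nu_\tau)|\le C_{T,\mathcal Z}\sqrt h\,\|\nu_0\|\qquad(h\le1).
\]
Take first $\eta$ and then $h$ small. Then \eqref{eq:difference} yields \eqref{eq:squeeze}, with $\Theta(\mu)$ a constant multiple of the vector $(\psi(z,S_{ih}\mu))_{z\in\mathcal Z,\,ih\le T}$.

Since $\Theta$ is Lipschitz with finite-dimensional range, there is $N_0$ such that each subset of $\cA$ of diameter at most $\epsilon$ splits into $N_0$ pieces on which $\Theta$ oscillates by at most $\epsilon/4$. By \eqref{eq:squeeze}, $S_T$ maps each piece to a set of diameter at most $\epsilon/2$. As $S_T\cA=\cA$, induction covers $\cA$ by $N_0^i$ sets of diameter at most $2^{-i}$. So its upper box dimension is at most $\log_2N_0$.
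\end{proof}

\subsection{The Network of Size $n$}

We need an approximation result that can be restarted at any time. Define the cut discrepancy
\[
\Delta_t=\max_{a\in\Gamma_E}\ \max_{A,A'\subseteq I_n}n^{-2}\Big|\sum_{j\in A,\,k\in A'}\big(\one\{J^{jk}_t=a\}-\Psi(Z^j_t,Z^k_t)(a)\big)\Big|.
\]
Splitting the sum over $j$ according to sign gives
\begin{equation}\label{eq:local}
n^{-1}\sum_j\big|\hat\mu^{n,j}_t-\psi(Z^j_t,\hat\mu^n_t)\big|\le C\Delta_t.
\end{equation}

\begin{lemma}\label{lem:finite}
For all $\eta,T>0$ there are $c,R>0$ such that, for all large $n$,
\[
\PP(\Delta_t>\eta)+\PP\Big(\sup_{s\le T}\|\hat\mu^n_{t+s}-S_s\hat\mu^n_t\|>\eta\Big)\le e^{-cn}.
\]
This holds for all $t\ge R$ and all initial configurations. It holds for all $t\ge0$ if the network is sampled from some $\mu\in\cA$, and in that case also $\PP(\|\hat\mu^n_0-\mu\|>\eta)\le e^{-cn}$.
\end{lemma}

\begin{proof}
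Let $\epsilon>0$ be small and take $R$ with $e^{-\kappa R/2}\le\epsilon/4$.

\emph{Edges.} Condition on the past up to time $t-R$. On $[t-R,t]$, compare the network with a reference system in which the nodes make each possible jump at rate one and the edge rule is unchanged. The density of the true law is at most $\max(1,\bar f)^{N}e^{|\Gamma|nR}$, where $N$ counts the node jumps. Its second moment under the reference law is thus at most $e^{C_Rn}$.

Under the reference law, given the node paths, the edges are independent, and $J^{jk}_t$ has a law within $2e^{-\kappa R}$ of $\Psi(Z^j_t,Z^k_t)$. Hoeffding's inequality and a union bound over $A,A',a$ show that $\Delta_t>\epsilon$ has reference probability at most $e^{-cn^2}$. By Cauchy--Schwarz, the same is true under $\PP$, with a smaller $c$. For a sampled network and $t<R$, use the interval $[0,t]$ and do not condition on the initial edges. The conditional laws are then exactly $\Psi(Z^j_t,Z^k_t)$. By Markov's inequality, applied to the length of $\{s\le T:\Delta_{t+s}>\epsilon\}$, we also have $\int_0^T\Delta_{t+s}\,ds\le(T+1)\epsilon$ outside an event of probability $Te^{-cn^2}/\epsilon$.

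\emph{Nodes.} Put $\mu_s=S_s\hat\mu^n_t$ and $e(s)=\|\hat\mu^n_{t+s}-\mu_s\|$. We discard finitely many events of probability at most $e^{-cn}$. The number of node jumps in $[t-R,t+T]$ is dominated by a Poisson variable of mean $n\bar f(R+T)$. This includes jumps in sampled histories, since $\cA=S_R\cA$. So we may assume that one set $\mathcal Z$ from Lemma \ref{lem:net} serves, with accuracy $\epsilon$, for all the measures $\hat\mu^n_{t+s}$ and $\mu_s$, $s\le T$. There is then a finite family $\mathcal F$ of $1$-Lipschitz functions, depending only on $\mathcal Z$ and $\epsilon$, such that
\begin{equation}\label{eq:finitefamily}
e(s)\le\max_{F\in\mathcal F}|(\hat\mu^n_{t+s}-\mu_s)(F)|+C\epsilon.
\end{equation}

Choose a time grid whose mesh $h$ satisfies $\bar fh\le\epsilon$ and $\rho(z,\vartheta_{h'}z)\le\epsilon$ for all $z\in\mathcal Z$ and $h'\le h$. We may assume that each grid interval contains at most $2\epsilon n$ node jumps. Then $e$ varies by at most $C\epsilon$ on each grid interval.

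Fix a grid point $s$ and $F\in\mathcal F$, and condition on the past up to time $t$. Let $P_{\tau,s}$ correspond to the curve $(\mu_\tau)$. The process $\tau\mapsto\hat\mu^n_{t+\tau}(P_{\tau,s}F)$ starts at $\mu_s(F)$ and ends at $\hat\mu^n_{t+s}(F)$. By \eqref{eq:local} and \eqref{eq:psi}, its drift is bounded by $C(\Delta_{t+\tau}+e(\tau))$. Its martingale part has jumps of size at most $1/n$, which occur at rate at most $n\bar f$. By the exponential martingale inequality we may assume that this part is at most $\epsilon$ in absolute value. Therefore
\[
e(s)\le C_T\epsilon+C\int_0^se(\tau)\,d\tau\qquad(s\le T),
\]
with constants independent of $\epsilon$. Gronwall's inequality completes the proof of the main bound. The statement about $\hat\mu^n_0$ follows from the analogue of \eqref{eq:finitefamily} and Hoeffding's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attractor}(ii) and (iii)]
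For (ii), choose $T$ so that $S_T\cP$ lies within $\eta/2$ of $\cA$, and apply Lemma \ref{lem:finite} at time $t-T$.

For (iii), note that $\cK\subseteq\cA$. Choose $\eta'<\eta$ and $T$ so that orbits starting within $\eta'$ of $\cK$ always stay within $\eta/2$ of it, and are within $\eta'/2$ of it at time $T$. Apply Lemma \ref{lem:finite}, with accuracy $\eta'/2$, at the times $0,T,2T,\dots$. A union bound over exponentially many of these times, with a smaller exponent, gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:closure}]
Let $|H|$ be the number of nodes of $H$. By \eqref{eq:Psi}, $\mathsf t_H$ is Lipschitz on $\cP$ with constant $C|H|^2$. Choose $\omega_H>0$ with $\sum_H\omega_H|H|^2<\infty$. The map $\mu\mapsto(\omega_H\mathsf t_H(\mu))_H$ into $\ell^2$ is Lipschitz, so the image $\cA'$ of $\cA$ is compact and has finite box dimension.

Ma\~n\'e's projection theorem, in the form of \cite{HK}, states that a compact subset of a Hilbert space with upper box dimension less than $N/2$ is mapped injectively into $\R^N$ by some bounded linear map. Apply this to $\cA'$ to define the $c_H$. Every continuous function on $\cA'$ is then a continuous function of $U$, and extends continuously to $\R^N$. This defines the $F_H$.

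Replacing the edge indicators of $H$ by $\Psi$ one at a time gives $|\mathsf t^n_H(t)-\mathsf t_H(\hat\mu^n_t)|\le|H|^2\Delta_t$. The first claim now follows from Lemma \ref{lem:finite} and Theorem \ref{thm:attractor}(ii).

For the second, write $\mathsf t_H(\mu_t)$ as an expectation over independent copies $Z^i_t$, and differentiate. The derivative is bounded by $C|H|^2$. The edge terms are linear combinations of motif densities. Each node term contains one extra factor $f(\psi(Z^i_t,\mu_t))$. If $f$ is replaced by a polynomial, this term becomes a linear combination of densities of motifs with leaves attached at $i$. By the Weierstrass theorem, the derivative is a uniform limit of linear combinations of motif densities. So $\dot U$ is a continuous function on $\cA'$, and hence of $U$.
\end{proof}

\section{Universality}

From now on we assume Hypotheses \ref{hyp:edge} and \ref{hyp:post}. By continuity we may take $\pi$ strictly positive. Put $\gamma=\kappa/4$.

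\subsection{A Semilinear Equation}

For $\Lambda\ge\kappa$ let $f^0_{\alpha\mapsto\beta}=\Lambda\pi_\beta$. With these rates a node is resampled from $\pi$ at rate $\Lambda$; we call this the \emph{refresh chain}. Let $\mu^0\in\cP$ be the law of its stationary history.

Let $X$ be the completion, under $\|\cdot\|$, of the finite signed measures of mass zero. Then $\cP$ is a closed subset of $\mu^0+X$. The refresh chain induces a strongly continuous semigroup $e^{t\cL_0}$ on $X$. Couple two copies by using the same resamplings. If their present states agree, $\rho$ decays as $e^{-\kappa t/2}$. Otherwise $\rho\le e^{-\kappa(t-\tau)/2}$, where $\tau$ is the first resampling time. Hence
\begin{equation}\label{eq:L0}
\|e^{t\cL_0}\|\le2e^{-\kappa t/2}.
\end{equation}

For smooth functions $q=(q_{\alpha\mapsto\beta})$ on $\R^{\Gamma_E\times\Gamma}$, of arbitrary sign, define $\cJ_q:\mu^0+X\to X$ by
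\[
\cJ_q(\mu)(F)=\mu\Big(\sum_{\beta\ne z(0)}q_{z(0)\mapsto\beta}(\psi(z,\mu))\big(F(z^\beta)-F(z)\big)\Big).
\]
The bounded Lipschitz functions on $\cH$ form a Banach algebra $\mathcal B$. By \eqref{eq:psi}, $\mu\mapsto\psi(\cdot,\mu)$ is a continuous affine map into $\mathcal B^{\Gamma_E\times\Gamma}$. By Taylor's formula, composition with $q$ is a smooth map on this space. Finally, $\cJ_q(\mu)$ is a bounded bilinear expression in $q(\psi(\cdot,\mu))$ and $\mu$. So $\cJ_q$ is smooth. On each bounded set, its derivatives up to order $j$ are controlled by the $C^{j+1}$ norm of $q$ on a ball.

By \eqref{eq:duhamel}, for smooth positive $f$ the solutions of \eqref{eq:kinetic} are the mild solutions, with initial value in $\cP$, of
\begin{equation}\label{eq:semilinear}
\dot\mu=\cL_0(\mu-\mu^0)+\cJ_{f-f^0}(\mu).
\end{equation}

Theorem \ref{thm:universal} rests on two propositions. The first produces a stationary state with a Jordan block of any prescribed size, which can be observed through the fraction of nodes in one state.

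\begin{proposition}\label{prop:jordan}
Let $d\ge1$. There are $\Lambda\ge\kappa$, $\beta\in\Gamma$ and smooth functions $f^b,q^*,q^0,\dots,q^d$, depending only on the edge marginal of their argument, with the following properties.
\begin{enumerate}
\item[(i)] The rates $f^b$ are positive on $\cY$ and have a stationary solution $\mu^b\in\cP$. The map $\cJ_{f^b-f^0}$ has Lipschitz constant at most $\kappa/16$ on the ball $\|\mu-\mu^0\|\le2$.
\item[(ii)] Put $\chi(\nu)=\nu(\{z(0)=\beta\})$, $b_*=\cJ_{q^*}(\mu^b)$, $b_i=\cJ_{q^i}(\mu^b)$, and
\[
\cL=\cL_0+D\cJ_{f^b-f^0}(\mu^b),\qquad\tilde\cL=\cL+b_*\chi.
\]
There is an invariant splitting $X=X_c\oplus X_s$ with $\|e^{t\tilde\cL}|_{X_s}\|\le Ce^{-\gamma t}$. The space $X_c$ has coordinates $x_0,\dots,x_d$ in which $\chi=x_0$ and $\tilde\cL$ generates $\dot x_i=x_{i+1}$, where $x_{d+1}=0$. The $X_c$-component of $b_i$ is the $i$-th basis vector.
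\end{enumerate}
\end{proposition}

The second shows that nonlinear functions of the single coordinate $x_0$ are enough.

\begin{proposition}\label{prop:lienard}
Let $g_p$, $r$ and $\eta$ be as in Theorem \ref{thm:universal}. There are smooth compactly supported functions $\phi_0,\dots,\phi_d$ on $\R^k\times\R$ such that the system
\begin{equation}\label{eq:lienard}
\dot\xi_i=\xi_{i+1}+\phi_i(p,\xi_0),\qquad0\le i\le d,\quad\xi_{d+1}=0,
\end{equation}
has a transversal section in $\{\xi_0=0\}$, affinely parametrized by $B$, whose first return map is within $\eta$ of $g$ in $C^r$.
\end{proposition}

We first show that these propositions imply Theorem \ref{thm:universal}. They are proved in Sections \ref{sec:kernels} and \ref{sec:lienard}. We use the following standard form of the centre manifold theorem (see for instance \cite{Carr}), and recall the proof for the sake of the bounds.

\begin{lemma}\label{lem:cm}
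Let $A_c$ be a nilpotent matrix on $\R^M$. Let $\cL_s$ generate a strongly continuous semigroup on a Banach space $Y$, with $\|e^{t\cL_s}\|\le Ce^{-\gamma t}$. Consider
\[
\dot x=A_cx+F(x,y),\qquad\dot y=\cL_sy+G(x,y),
\]
where $F$ and $G$ are smooth, with $C^{r+1}$ norms at most $\theta$ on $\R^M\times\{\|y\|\le1\}$. For small $\theta$ there is an invariant graph $y=\Sigma(x)$ with $\|\Sigma\|_{C^r}\le C\theta$. Every solution with $\|y(0)\|$ small satisfies
\[
\|y(t)-\Sigma(x(t))\|\le Ce^{-\gamma t/2}\|y(0)-\Sigma(x(0))\|.
\]
The constants do not depend on $F$, $G$ or $\theta$.
\end{lemma}

\begin{proof}
Given $\Sigma$ with $\|\Sigma\|_{C^{r+1}}\le1$, let $x(s)$ solve $\dot x=A_cx+F(x,\Sigma(x))$ with $x(0)=\xi$. Put
\[
\mathcal T\Sigma(\xi)=\int_{-\infty}^0e^{-s\cL_s}G\big(x(s),\Sigma(x(s))\big)\,ds.
\]
Let $a=\gamma/(2r+4)$. For small $\theta$, the variational equations give $|D_\xi^jx(s)|\le Ce^{ja|s|}$ for $1\le j\le r+1$. Changing $\Sigma$ to $\Sigma'$ changes $x(s)$ by at most $C\theta e^{a|s|}\|\Sigma-\Sigma'\|_\infty$. So $\|\mathcal T\Sigma\|_{C^{r+1}}\le C\theta$, and $\mathcal T$ contracts the supremum norm. Its iterates converge uniformly, and by interpolation in $C^r$, to a fixed point. The graph of the fixed point is invariant.

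On this graph, $y(t)$ is a $C^1$ mild solution and hence a classical one. Thus $\cL_s\Sigma=D\Sigma\,(A_cx+F(x,\Sigma))-G(x,\Sigma)$. For any solution, $e=y-\Sigma(x)$ is therefore a mild solution of $\dot e=\cL_se+O(\theta\|e\|)$. Gronwall's inequality gives the last claim, and shows that $y$ stays in the unit ball.
\end{proof}

\subsection{Proof of Theorem \ref{thm:universal}}

Apply Proposition \ref{prop:jordan}, and Proposition \ref{prop:lienard} with accuracy $\eta/2$. We may assume that $\eta$ is so small that every map within $\eta$ of $g_p$ in $C^1$ embeds $B$ into its interior. The orbit segments of \eqref{eq:lienard} from the section to their first return lie in some ball $|\xi|\le R_0$. Let $\phi_*$ be a smooth compactly supported function with $\phi_*(u)=u$ on a large interval. For small $\lambda>0$ put $\epsilon=\lambda^{d+2}$ and
\begin{equation}\label{eq:rule}
f_p(G)=f^b(G)+\epsilon\Big(\phi_*(u)q^*(G)+\sum_{i=0}^d\lambda^{i+1}\phi_i(p,u)q^i(G)\Big)+\mathsf e(p,G),
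\end{equation}
where
\[
u=\epsilon^{-1}\Big(\sum_aG(a,\beta)-\mu^b(\{z(0)=\beta\})\Big).
\]
The term $\mathsf e$ is chosen to make $f_p(G)$ a polynomial in $p$, the edge marginal of $G$ and $\sum_aG(a,\beta)$. By the Weierstrass theorem we can arrange that its $C^{r+2}$ norm on a large fixed ball is at most $\epsilon^2$. For small $\lambda$ the rates are positive on $\cY$.

\emph{Reduction.} Write $\mu=\mu^b+\epsilon\nu$. For $G=\psi(z,\mu)$ we have $u=\chi(\nu)$, for every $z$. Wherever $\phi_*(u)=u$, equation \eqref{eq:semilinear} becomes
\begin{equation}\label{eq:scaled}
\dot\nu=\tilde\cL\nu+\sum_{i=0}^d\lambda^{i+1}\phi_i(p,\chi(\nu))\,b_i+\mathcal R(p,\nu).
\end{equation}
By Taylor's formula for $\cJ$, the remainder $\mathcal R$ is $O(\epsilon)$ in $C^{r+1}$ on bounded sets.

Split $\nu=(x,y)\in X_c\oplus X_s$ and adjoin the equation $\dot p=0$. Multiply $\mathcal R$ by a cutoff in $(p,x)$ that equals one for $|p|\le1$ and $|x|\le R_0+1$. We take the interval in the definition of $\phi_*$ to contain all values of $\chi(\nu)$ with $(p,x)$ in the support of the cutoff and $\|y\|\le1$. Lemma \ref{lem:cm} applies with $\theta=O(\lambda)$. On the invariant graph $y=\Sigma(p,x)$,
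\[
\dot x_i=x_{i+1}+\lambda^{i+1}\phi_i\big(p,x_0+\chi(\Sigma(p,x))\big)+O(\epsilon).
\]
Set $x_i=\lambda^i\xi_i$ and use $\lambda t$ as time. Since $\|\Sigma\|_{C^r}=O(\lambda)$ and $\epsilon\lambda^{-d-1}=\lambda$, we obtain \eqref{eq:lienard} up to an error that is $O(\lambda)$ in $C^r$. For small $\lambda$, the first return map $\tilde g_p$ of the reduced equation is therefore within $\eta$ of $g_p$ in $C^r$, jointly in $p$. The relevant orbits stay where the cutoff equals one.

\emph{Attraction.} Let $\Omega$ be an attractor of $\tilde g_p$. The orbits through $\Omega$ form an attractor of the reduced flow, on which that flow is the suspension of $\tilde g_p|_\Omega$ under the return time. Let $\cK\subset\mu^0+X$ be its image under $x\mapsto\mu^b+\epsilon(x+\Sigma(p,x))$.

By Lemma \ref{lem:cm}, a solution starting near $\cK$ approaches the graph exponentially. Its $x$-component solves the reduced equation up to a small, exponentially decaying forcing. An attractor of an ODE continues to attract a neighbourhood under such forcing, as one sees by comparing with unforced solutions over successive time intervals of a fixed large length. So $\cK$ is an attractor of \eqref{eq:semilinear}.

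\emph{Positivity.} It remains to prove that $\cK\subset\cP$. Let $(\mu_t)_{t\in\R}$ be an orbit in $\cK$. It lies in the ball $\|\mu-\mu^0\|\le2$. In \eqref{eq:rule}, replace $u$ by its value $u(t)$ along this orbit. This gives positive time-dependent rates, and $\mu_t$ solves the corresponding non-autonomous version of \eqref{eq:semilinear}. For small $\lambda$, its nonlinearity has Lipschitz constant at most $\kappa/8$ on the ball. By \eqref{eq:L0}, two solutions in the ball approach each other at rate $\kappa/4$. The same non-autonomous equation has a solution in $\cP$ that starts from $\mu^0$ at time $-T$. Letting $T\to\infty$ shows that $\mu_t$ is a limit of elements of the closed set $\cP$. Hence $\cK$ is an attractor of $S_t$. \qed

\section{The Response Kernels}\label{sec:kernels}

In this section we prove Proposition \ref{prop:jordan}. Given $f^b$ and $\beta$, define the \emph{response kernel} of a perturbation $q$ by
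\[
K_q(t)=\chi\big(e^{t\cL}\cJ_q(\mu^b)\big).
\]
It describes how the fraction of nodes in state $\beta$ reacts to a brief perturbation of the rates. Write $\|K\|_\gamma=\int_0^\infty e^{\gamma t}|K(t)|\,dt$. The next lemma is the only place where Hypothesis \ref{hyp:post} is used.

\begin{lemma}\label{lem:kernels}
Let $K_1,\dots,K_m$ have finite $\|\cdot\|_\gamma$ norm, and let $\eta>0$. There are $\Lambda$, $\beta$ and $f^b$ satisfying Proposition \ref{prop:jordan}(i), and smooth $q^1,\dots,q^m$, such that $\|K_{q^i}-K_i\|_\gamma<\eta$ for each $i$. All these functions depend only on the edge marginal.
\end{lemma}

The idea is as follows. When the nodes are resampled quickly, the edge marginal of a node moves along a deterministic curve. We perturb the nodes at one point of this curve, and read off the effect as they travel along it.

\begin{proof}
We may assume that each $K_i$ is smooth, with compact support in $(0,S)$. Let $\bar L=\sum_\alpha\pi_\alpha\bar L_\alpha$ have stationary law $\bar w$. By Hypothesis \ref{hyp:post}, some $\bar L_\alpha$ has a stationary law $w_0\ne\bar w$. Then $w_0\bar L\ne0$, so $w_0\bar L_\beta\ne0$ for some $\beta\ne\alpha$. Fix these $\alpha$ and $\beta$, and put $Q=\bar L_\beta-\bar L_\alpha$. Thus $w_0Q\ne0$.

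\emph{Step 1: the readout function.} For $h\in C_c^\infty(\R^{\Gamma_E})$ and a probability vector $w$, define
\[
k_w(s)=Dh\big(we^{s\bar L}\big)\big[wQe^{s\bar L}\big].
\]
The vector $wQ$ has sum zero, so $|k_w(s)|\le Ce^{-\kappa s}$. Hence $w\mapsto k_w$ is continuous for $\|\cdot\|_\gamma$.

The curve $w(t)=w_0e^{t\bar L}$ is regular and embedded, because $|w(t)-\bar w|$ decreases strictly to zero. The analytic function $w(t)Q$ does not vanish identically. So we can choose times $0<t_1<\dots<t_m$, with gaps larger than $S$, such that $w_i=w(t_i)$ satisfies $w_iQ\ne0$. Put $v_i(s)=w_iQe^{s\bar L}\ne0$ and
\[
\omega_i(s)=K_i(s)\,\frac{v_i(s)}{\langle v_i(s),v_i(s)\rangle}.
\]
Near the arc $\{w(t_i+s):-1\le s\le S+1\}$ use tubular coordinates $w(t_i+s)+\mathsf n$, with $\mathsf n$ normal to the curve. Consider the function
\[
\langle\omega_i(s),\mathsf n\rangle-\int_s^\infty\langle\omega_i(t),\dot w(t_i+t)\rangle\,dt.
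\]
It vanishes for $s\ge S$, and its gradient on the curve is $\omega_i(s)$. Cutting it off in a thin tube gives $h_i\in C_c^\infty$ that vanishes near $\bar w$ and has gradient $\omega_i(s)$ at $w(t_i+s)$ for every $s\ge0$.

Let $h=\sum_j\epsilon^jh_j$. In $k_{w_i}$, the terms with $j<i$ vanish and the term $j=i$ equals $\epsilon^iK_i$. The remaining terms are $O(\epsilon^{i+1})$. Fix $\epsilon$ so small that, with $c_i=\epsilon^{-i}$,
\[
\|c_ik_{w_i}-K_i\|_\gamma<\eta/4\qquad\text{for all }i.
\]
Note that $h$ vanishes near $\bar w$, so $k_{\bar w}=0$. Finally choose smooth functions $\varphi_i\ge0$ with $\varphi_i(w_i)>0$, such that $\|c_ik_w-K_i\|_\gamma<\eta/2$ for all probability vectors $w$ in the support of $\varphi_i$. Put $\varphi_0=1$.

\emph{Step 2: fast resampling.} Let $\sw(z,\mu)=\int\Psi(z,y)\mu(dy)$ be the edge marginal of $\psi(z,\mu)$, and let $\sw(z)=\sw(z,\mu^0)$. The derivative at $\mu^0$ of $\mu\mapsto\mu(h(\sw(\cdot,\mu)))$ is the functional $\ell(\nu)=\nu(\Phi_1+\Phi_2)$, where
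\[
\Phi_1(z)=h(\sw(z)),\qquad\Phi_2(y)=\int Dh(\sw(z))[\Psi(z,y)]\,\mu^0(dz).
\]
We claim that, as $\Lambda\to\infty$,
\begin{equation}\label{eq:fast}
\sup_{z\in\cH}\big\|\Lambda\,\ell\big(e^{\,\cdot\,\cL_0}(\delta_{z^\beta}-\delta_{z^\alpha})\big)-k_{\sw(z)}\big\|_\gamma\longrightarrow0.
\end{equation}

We use two estimates. First, let $U_{t,s}$ be the propagator of an edge driven by two independent refresh chains, with any initial states. Then
\begin{equation}\label{eq:avg}
\E\|U_{0,t}-e^{t\bar L}\|\le C_s\Lambda^{-1/2}\qquad(t\le s).
\end{equation}
Indeed, if $L_t$ is the current generator, then $U_{0,t}-e^{t\bar L}=\int_0^tU_{0,t'}(L_{t'}-\bar L)e^{(t-t')\bar L}dt'$. Integrate by parts, and use that $\int_0^{t'}(L-\bar L)$ has second moment at most $C_s/\Lambda$. The same proof gives \eqref{eq:avg} with $\bar L_\alpha$ in place of $\bar L$ if the first endpoint is held at $\alpha$. By stationarity, \eqref{eq:avg} also gives $\mu^0(|\sw-\bar w|)\le2e^{-\kappa s}+C_s\Lambda^{-1/2}$ for every $s$. Hence
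\begin{equation}\label{eq:bulk}
\sw(z)\to\bar w\quad\text{in $\mu^0$-probability}.
\end{equation}
Second,
\begin{equation}\label{eq:product}
\psi(z,\mu^0)=\sw(z)\otimes\pi+O(1/\Lambda)\quad\text{uniformly in }z.
\end{equation}
This is because, under $\mu^0$, the state $y(0)$ is independent of the time since the last resampling and of the history before it. By \eqref{eq:Psi}, the part after that resampling affects $\Psi(z,y)$ by $O(1/\Lambda)$ in mean.

Now let $Z^\alpha_s$ and $Z^\beta_s$ be the histories of refresh chains started from $z^\alpha$ and $z^\beta$, using the same resamplings. Let $\tau$ be the first resampling time. For $\Lambda\ge2\kappa$,
\begin{equation}\label{eq:dominate}
\Lambda\,\E D(Z^\alpha_s,Z^\beta_s)=\Lambda\kappa\int_0^se^{-\Lambda t}e^{-\kappa(s-t)}dt\le2\kappa e^{-\kappa s}.
\end{equation}
The function $\Phi_2$ is Lipschitz for $D$, with constant $C\mu^0(|Dh(\sw)|)$. This tends to zero by \eqref{eq:bulk}. So $\Phi_2$ contributes nothing to the limit \eqref{eq:fast}.

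For $\Phi_1$, let $Y_s$ be the history of an independent stationary refresh chain. Let $U$ be the propagator driven by $(Z^\beta,Y)$. Variation of constants gives
\[
\Psi(Z^\beta_s,Y_s)-\Psi(Z^\alpha_s,Y_s)=\int_0^{\tau\wedge s}\Psi(Z^\alpha_t,Y_t)\big[L(\beta,Y_t(0))-L(\alpha,Y_t(0))\big]U_{t,s}\,dt.
\]
Conditionally on $\tau$, estimate \eqref{eq:avg} allows us to replace $U_{t,s}$ by $e^{s\bar L}$, with mean error at most $C_s(\tau+\Lambda^{-1/2})$. Now average over $Y$, using \eqref{eq:product} and $\sw(Z^\alpha_t)=\sw(z)+O(t)$. We obtain
\begin{align*}
\E\big[\,|\sw(Z^\beta_s)-\sw(Z^\alpha_s)-(\tau\wedge s)\,\sw(z)Qe^{s\bar L}|\ \big|\ \tau\big]&\le C_s\,\tau(\tau+\Lambda^{-1/2}),\\
\E\big[\,|\sw(Z^\alpha_s)-\sw(z)e^{s\bar L}|\ \big|\ \tau\big]&\le C_s(\tau+\Lambda^{-1/2}),
\end{align*}
where the second line follows directly from \eqref{eq:avg}. Also $|\sw(Z^\beta_s)-\sw(Z^\alpha_s)|\le C\tau$, and $\Lambda\E(\tau\wedge s)\to1$. Taylor's formula now gives
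\[
\Lambda\,\E\big[\Phi_1(Z^\beta_s)-\Phi_1(Z^\alpha_s)\big]-k_{\sw(z)}(s)\to0
\]
for each $s>0$, uniformly in $z$. By \eqref{eq:dominate} the left side is bounded by $Ce^{-\kappa s}$. Dominated convergence proves \eqref{eq:fast}.

\emph{Step 3: the choice of $\Lambda$.} For $0\le i\le m$ and $\mu\in\cP$ put
\[
n_i(\mu)=\mu\big(\one\{z(0)=\alpha\}\varphi_i(\sw(z,\mu))\big).
\]
We check that $n_i(\mu^0)>0$ for large $\Lambda$. With positive probability, a stationary refresh chain stays at $\alpha$ for a time $R$. Its edge marginal is then within $2e^{-\kappa R}+C_R\Lambda^{-1/2}$ of $w_0$. Take $R$ large and run the chain for a further time $t_i$. By \eqref{eq:avg}, the edge marginal is close to $w_i$ with conditional probability tending to one. The present state is $\alpha$ with conditional probability at least $\pi_\alpha$. So $n_i(\mu^0)>0$.

For $\mu$ near $\mu^0$, let $\lambda_i^\mu$ be the probability measure $n_i(\mu)^{-1}\one\{z(0)=\alpha\}\varphi_i(\sw(z,\mu))\,\mu(dz)$, and put
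\[
a_i(\mu)=\int(\delta_{z^\beta}-\delta_z)\,(\lambda^\mu_i-\lambda^\mu_0)(dz)\in X.
\]
Then $\chi(a_i(\mu))=0$, and $a_i$ is continuous in $\mu$. By \eqref{eq:fast} and \eqref{eq:bulk}, and since $k_{\bar w}=0$,
\[
\limsup_{\Lambda\to\infty}\big\|c_i\Lambda\,\ell\big(e^{\,\cdot\,\cL_0}a_i(\mu^0)\big)-K_i\big\|_\gamma\le\eta/2.
\]
Convolution on $[0,\infty)$ with $\Lambda e^{-\Lambda t}$ is an approximate identity for $\|\cdot\|_\gamma$, with norm $\Lambda/(\Lambda-\gamma)$. So we may fix $\Lambda$ such that, for all $i$,
\begin{equation}\label{eq:almost}
\big\|\Lambda e^{-\Lambda\,\cdot}*c_i\Lambda\,\ell\big(e^{\,\cdot\,\cL_0}a_i(\mu^0)\big)-K_i\big\|_\gamma<\eta.
\end{equation}

\emph{Step 4: the rates.} Regard $h$ and $\varphi_i$ as functions of $G$ through its edge marginal. Put $\mathsf h_{\zeta\mapsto\beta}=h$ for all $\zeta\ne\beta$ and $\mathsf h_{\beta\mapsto\alpha}=-h$, with all other entries zero. Then
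\[
\chi(\cJ_{\mathsf h}(\mu))=\mu\big(h(\sw(\cdot,\mu))\big).
\]
Let $f^b=f^0+\delta\mathsf h$. For small $\delta>0$ these rates are positive, and the Lipschitz bound in Proposition \ref{prop:jordan}(i) holds. By \eqref{eq:L0}, $S_t$ is a contraction of $\cP$ for large $t$. So there is a unique stationary solution $\mu^b$, and $\|\mu^b-\mu^0\|=O(\delta)$. Bounded perturbation of \eqref{eq:L0} gives
\begin{equation}\label{eq:L}
\|e^{t\cL}\|\le2e^{-3\kappa t/8},\qquad\int_0^\infty e^{\gamma t}\|e^{t\cL}-e^{t\cL_0}\|\,dt=O(\delta).
\end{equation}

Define $q^i$ to have the single nonzero entry
\[
q^i_{\alpha\mapsto\beta}=\frac{c_i\Lambda^2}{\delta}\Big(\frac{\varphi_i}{n_i(\mu^b)}-\frac1{n_0(\mu^b)}\Big).
\]
Then $\cJ_{q^i}(\mu^b)=c_i\Lambda^2\delta^{-1}a_i(\mu^b)$, which is annihilated by $\chi$. Put $\ell_\delta=\chi\circ D\cJ_{\mathsf h}(\mu^b)$, so that $\ell_\delta\to\ell$ in norm as $\delta\to0$. Since $\chi\circ e^{t\cL_0}=e^{-\Lambda t}\chi$, variation of constants gives
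\[
K_{q^i}=\Lambda e^{-\Lambda\,\cdot}*c_i\Lambda\,\ell_\delta\big(e^{\,\cdot\,\cL}a_i(\mu^b)\big).
\]
By \eqref{eq:L}, as $\delta\to0$ this converges in $\|\cdot\|_\gamma$ to the kernel in \eqref{eq:almost}. Any sufficiently small $\delta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:jordan}]
Write $\hat K$ for the Laplace transform. Apply Lemma \ref{lem:kernels} to $K_j(t)=t^je^{-\kappa t}$, $0\le j\le d$, with small $\eta$. The span of the $\hat K_j$ consists of the functions $P(s)/(s+\kappa)^{d+1}$ with $\deg P\le d$. So their $d$-jets at $s=0$ form a basis of all $d$-jets. The same is then true for the $\hat K_{q^j}$. Hence there is a unique linear combination $q^*$ of the $q^j$ such that
\[
E(s):=1-\hat K_{q^*}(s)=O(s^{d+1}).
\]
As $\eta\to0$, $E$ converges to $(s/(s+\kappa))^{d+1}$, uniformly on $\operatorname{Re}s\ge-\gamma$. This limit has modulus at least $3^{-d-1}$ on $\operatorname{Re}s=-\gamma$, and tends to $1$ at infinity. By Rouch\'e's theorem, for small $\eta$ the only zero of $E$ in $\operatorname{Re}s\ge-\gamma$ is $s=0$, and its order is exactly $d+1$.

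On this half-plane, for $s\ne0$,
\[
(s-\tilde\cL)^{-1}b=(s-\cL)^{-1}b+\frac{\chi((s-\cL)^{-1}b)}{E(s)}\,(s-\cL)^{-1}b_*.
\]
In particular,
\begin{equation}\label{eq:transfer}
\chi\big((s-\tilde\cL)^{-1}\cJ_q(\mu^b)\big)=\hat K_q(s)/E(s).
\end{equation}
So $0$ is the only spectral point of $\tilde\cL$ in the half-plane, and it is a pole of the resolvent of order exactly $d+1$. Any vector in the kernel of $\tilde\cL$ is a multiple of $\cL^{-1}b_*$. Hence the generalized eigenspace $X_c$ is a single Jordan block of size $d+1$.

A compact perturbation of the generator does not change the essential growth bound of a semigroup \cite[Proposition IV.2.12]{EN}. By \eqref{eq:L}, that of $e^{t\tilde\cL}$ is less than $-\gamma$. For such a semigroup, the restriction to the spectral complement of the eigenvalues with real part at least $-\gamma$ is bounded by $Ce^{-\gamma t}$ \cite[Theorem V.3.1]{EN}. This gives the splitting.

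For $v\in X_c$ put $x_i(v)=\chi(\tilde\cL^iv)$. If $v$ is the $X_c$-component of $\cJ_q(\mu^b)$, then the principal part of \eqref{eq:transfer} at zero is $\sum_{i=0}^dx_i(v)s^{-i-1}$. The jets of the $\hat K_{q^j}$ form a basis, so every principal part of order at most $d+1$ arises from a combination of the $q^j$. Thus $x:X_c\to\R^{d+1}$ is onto, and so is an isomorphism. Replacing the $q^j$ by suitable linear combinations completes the proof.
\end{proof}

\section{Return Maps Generated by Scalar Feedback}\label{sec:lienard}

It remains to prove Proposition \ref{prop:lienard}. Write \eqref{eq:lienard} as
\begin{equation}\label{eq:lienard2}
\dot u=x_1+\phi_0(p,u),\qquad\dot x=Ax+\phi(p,u),
\end{equation}
where $x\in\R^d$, $(Ax)_i=x_{i+1}$ for $i<d$ and $(Ax)_d=0$. Note that $Ae_1=0$. When $u$ is increasing it can serve as time, and $\phi_0$ and $\phi$ then act as controls. This leads to the vector fields
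\[
W_{c,b}(\xi)=\frac{A\xi+b(p)}{c+\xi_1}\quad\text{on }\{\xi\in\R^d:\xi_1>-c\},
\]
where $c$ is a constant and $b$ is a smooth $\R^d$-valued function of $p$. A \emph{passage map} is a finite composition of forward flows of such fields, for times that do not depend on $p$. All maps and fields in this section depend smoothly on $p$, and convergence means $C^\infty$ convergence in $(p,\xi)$ on compact sets.

\begin{lemma}\label{lem:passage}
Every smooth family of orientation-preserving embeddings $B\to\R^d$ is a limit of passage maps.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the set of maps $\R^d\to\R^d$ that are limits of passage maps whose domains exhaust $\R^d$. It is closed under composition and under limits. Let $\mathcal V$ be the set of vector fields with bounded $\xi$-derivative whose time-$t$ maps belong to $\mathcal S$ for all $t\ge0$.

The Lie--Trotter product formula approximates the flow of a sum of smooth fields by compositions of their flows. Together with continuous dependence on the field, it gives the following facts.
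\begin{itemize}
\item $\mathcal V$ is a convex cone, and it contains every limit of its elements that has bounded derivative.
\item A field with bounded derivative belongs to $\mathcal V$ if, on each ball, it is a limit of positive combinations of fields $W_{c,b}$ defined on that ball.
\end{itemize}
Moreover, $\mathcal V$ is invariant under conjugation by a matrix $T$ whenever both $T$ and $T^{-1}$ lie in $\mathcal S$.

We have $cW_{c,0}\to A\xi$ as $c\to\infty$, and $s^{-1}W_{c,sb}\to b(p)/(c+\xi_1)$ as $s\to\infty$. Expanding in powers of $1/c$ shows that, on $[-R,R]$, the closed span of the functions $1/(c+y)$, $c>2R$, contains all polynomials. As the sign of $b$ is arbitrary, $\mathcal V$ contains $A\xi$ and every field $b(p)\varphi(\xi_1)$ with $\varphi$ smooth and $\varphi'$ bounded.

In particular $\mathcal V$ contains the linear field $A'=A+be_1^{\mathsf T}$ for each constant $b$. This is a companion matrix, whose characteristic polynomial can be prescribed. Choose it to have distinct roots in $i\mathbb Z$. Then $e^{2\pi A'}=I$, so $e^{tA'}\in\mathcal S$ for all real $t$.

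The covectors $e_1^{\mathsf T}e^{tA'}$ span the dual of $\R^d$, since $e_1^{\mathsf T}(A')^j$ equals $e_{j+1}^{\mathsf T}$ plus a combination of $e_1^{\mathsf T},\dots,e_j^{\mathsf T}$ for $j<d$. Conjugating the fields $b\,\xi_1$ by $e^{tA'}$ and adding, we find that $\mathcal V$ contains all linear fields. So $\mathcal S$ contains all matrices of positive determinant.

Conjugating once more, $\mathcal V$ contains $b(p)\cos(\langle l,\xi\rangle+\theta)$ for all $l$ and $\theta$. By Fourier expansion on large cubes, it contains all smooth compactly supported fields. Freezing time on short intervals shows that $\mathcal S$ contains the time-one map of every compactly supported time-dependent field.

Finally, the given family is the restriction to $B$ of such a time-one map. Indeed, contract $p$ to the origin, rescale the embedding about an interior point of $B$ until it is affine, and join this affine map to the identity. This is an isotopy through embeddings of $B$, smooth in $p$. Its velocity field extends to a compactly supported field on $\R^d$.
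\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lienard}]
Start with $\phi_0=0$ and $\phi=-ue_1$. Then \eqref{eq:lienard2} is linear and has the periodic orbit $u=\sin t$, $x=e_1\cos t$. For small $a$, let $T_+(a,x)$ be the $x$-component of the transition from an upward crossing of $\{u=a\}$ near $e_1$ to the next downward crossing. Let $T_-(x)$ be the transition from a downward crossing of $\{u=0\}$ near $-e_1$ to the next upward crossing. These maps are smooth. The plane $x_2=\dots=x_d=0$ is invariant and $u^2+x_1^2$ is conserved on it, so
\begin{equation}\label{eq:half}
T_+(a,e_1)=-e_1\ \text{ for all small }a,\qquad T_-(-e_1)=e_1.
\end{equation}
The matrix $M=DT_-(-e_1)\,D_xT_+(0,e_1)$ is the derivative of a Poincar\'e map of a flow in $\R^{d+1}$. So $\det M>0$.

By Lemma \ref{lem:passage} there is a passage map $\Pi$ such that $M\Pi$ is within $\eta/2$ of $g$ in $C^r$. It is the map $\xi(0)\mapsto\xi(V)$ of an equation
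\[
\frac{d\xi}{dv}=\frac{A\xi+b(p,v)}{c(v)+\xi_1},\qquad0\le v\le V.
\]
Here $b$ and $c$ are piecewise constant in $v$, and the denominator is positive along the orbits starting in $B$.

For small $\epsilon>0$, modify the linear system in the strip $0\le u\le\epsilon V$ only, by setting
\[
\phi_0=-1+\epsilon\,c(u/\epsilon),\qquad\phi=\epsilon\,b(p,u/\epsilon).
\]
Take the section $\{u=0,\ x=e_1+\epsilon\xi:\xi\in B\}$, and follow an orbit through four stages.

\begin{enumerate}
\item In the strip put $u=\epsilon v$ and $x=e_1+\epsilon\xi$. Since $Ae_1=0$, we have exactly $\dot v=c(v)+\xi_1$ and $\dot\xi=A\xi+b(p,v)$. So the orbit leaves through the top of the strip at $x=e_1+\epsilon\,\Pi(\xi)$.

\item It comes back down to the top of the strip at $x=-e_1+\epsilon\xi'$, where
\[
\xi'=\epsilon^{-1}\big(T_+(\epsilon V,e_1+\epsilon\,\Pi(\xi))+e_1\big).
\]
By \eqref{eq:half}, $\xi'\to D_xT_+(0,e_1)\,\Pi(\xi)$ as $\epsilon\to0$.

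\item It crosses the strip downwards. With $x=-e_1+\epsilon\xi'$,
\[
\frac{d\xi'}{dv}=\frac{\epsilon\,(A\xi'+b(p,v))}{-2+\epsilon\,(c(v)+\xi'_1)}.
\]
So this transition tends to the identity.

\item It returns to the section through $T_-$. In the rescaled variables this transition tends to $DT_-(-e_1)$.
\end{enumerate}
All of these limits hold in $C^\infty$. Thus the first return map tends to $M\Pi$. Fix $\epsilon$ so that it is within $3\eta/4$ of $g$.

The functions $\phi_0$ and $\phi$ have finitely many jumps in $u$. Smooth them by convex interpolation on short $u$-intervals inside the strip. At each crossing of a jump level, $\dot u$ has the same sign on both sides and is bounded away from zero. This remains true after interpolation. Near such a level we may therefore use $u$ as the independent variable. The right side of the equation for $dx/du$ has bounded derivatives in $(p,x)$, and it is altered only on a $u$-interval of arbitrarily small length. So the return map changes arbitrarily little in $C^r$.

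Finally, cut off $\phi_0$ and $\phi$ outside a large ball in $(p,u)$. This does not affect the orbits under consideration.
\end{proof}

\end{document}
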